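# THE PRICE OF EXTRAPOLATION IN THE SIMULTANEOUS SUBGRADIENT PROJECTION METHOD FOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extrapolated simultaneous subgradient projection method for strongly monotone variational inequalities was introduced in A. Cegielski, *J. Nonlinear Convex Anal.* **15** (2014) 211–218, with the expectation that its long steps are beneficial. We determine how much these steps can cost, for a constant relaxation parameter and slowly decreasing step sizes $\lambda_k$. If each subgradient projection is linearly regular near the solution, then an error $O(\lambda_k^a)$, $0<a\le1$, without extrapolation implies an error $O(\lambda_k^{a/2})$ with it. The exponent $a/2$ is sharp for every $a$, already for metric projections onto three subsets of $\mathbb R^3$, relaxation parameter 1 and an open set of starting points. Without linear regularity there is no bound. We construct three nonsmooth constraints in $\mathbb R^3$, with specified subgradients, such that, with equal weights and from every starting point, the error is $O(\lambda_k)$ without extrapolation, while with extrapolation it exceeds a prescribed, arbitrarily slow rate infinitely often.

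*Mathematics Subject Classification.* 47H09, 47J25, 65K15.

*Key words and phrases.* Variational inequality, hybrid steepest descent method, subgradient projection, extrapolation, lower bound.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be Lipschitz continuous and strongly monotone, let $c_i:\mathbb R^n\to\mathbb R$, $i\in I:=\{1,\dots,m\}$, be convex, and suppose that the subsets $C_i:=\{x:c_i(x)\le0\}$ have a nonempty intersection $C$. The problem $\mathrm{VIP}(F,C)$ asks for the unique $x^*\in C$ with
$$\langle Fx^*,x-x^*\rangle\ge0\quad\text{for all }x\in C.$$

The hybrid steepest descent method of Yamada and Ogura [13] alternates a step towards $C$ with a step in the direction $-F$, scaled by $\lambda_k$. If the first step is an average of subgradient projection steps, we speak of the *simultaneous subgradient projection* (SSP) method. Cegielski [5] lengthened this step by the extrapolation of Pierra [12] and Dos Santos [9]. He proved that the resulting *extrapolated* (ESSP) method converges and suggested that the long steps improve its behavior, but gave no rate.

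For feasibility problems there is much evidence in favor of extrapolation. Numerical gains are reported in [3, 7, 8], and linear convergence under regularity assumptions is proved in [3]. The related circumcentered methods have better rates than alternating projections in several settings [1, 2]. For best approximation, Barros, Guigues, Behling and Santos [4] obtained rates for Halpern iterations under Hölder error bounds, in particular $O(\lambda_k^{1/2})$ under a linear one. These results do not say how slow the ESSP method can be on a problem which the SSP method solves quickly.

In this article we answer this question. If each subgradient projection is linearly regular, extrapolation can at worst halve the order of convergence (Theorem 4.1). No condition is imposed on how the subsets intersect. The halving does occur, even for metric projections (Theorem 4.2). For instance, with $\lambda_k=1/(k+2)$ and $\operatorname{int}C\ne\emptyset$, an error $O(1/k)$ can become $k^{-1/2+o(1)}$ on an open set of starting points. For general subgradient projections the loss can be arbitrarily large (Theorem 5.2). Thus no rate can be added to the convergence theorem of [5], even on problems which the SSP method solves with the best possible order.

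Our examples use two familiar effects: zigzagging in a narrow wedge (cf. Goffin [10]), and cycling of Polyak-type steps when the optimal value is underestimated (see Orabona and D'Orazio [11]). To our knowledge, the comparison theorem and the lower bounds are new.

Section 2 contains auxiliary facts and Section 3 describes the two methods. The linearly regular case is treated in Section 4 and the general case in Section 5.

## 2. Preliminaries

We write $t_+:=\max\{t,0\}$. The distance to a closed convex subset $S$ is $d(\cdot,S)$, and $P_S$ is the metric projection onto $S$.

2.1. **Step sizes.** Let $\eta>0$ be the constant of strong monotonicity of $F$. In our examples $\eta=1$. We always assume that
$$\tfrac12\ge\lambda_0\ge\lambda_1\ge\dots>0,\qquad\lambda_k\to0,\qquad\frac1{\lambda_{k+1}}-\frac1{\lambda_k}\le\eta\ \text{ for large }k.\tag{2.1}$$
This covers $\lambda_k=1/(\eta k+2)$ and $\lambda_k=\frac12(k+1)^{-s}$, $0<s<1$. It implies that $\sum_k\lambda_k=\infty$ and that, for $a\in(0,1]$ and large $k$,
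$$\lambda_{k+1}^a\ge(1-\eta\lambda_k)\lambda_k^a.\tag{2.2}$$

**Lemma 2.1.** *Let $a\in(0,1]$, $\varepsilon>0$ and $\psi(v):=\min\{v,v^{1/a}\}$. If $v_k\ge0$ and $v_{k+1}\le v_k-\varepsilon\psi(v_k)+\lambda_k$ for large $k$, then $v_k=O(\lambda_k^a)$.*

*Proof.* We may suppose that $\varepsilon\le a$, so that $v-\varepsilon\psi(v)$ is nondecreasing. Put $A:=(2/\varepsilon)^a$. For large $k$ we have $\varepsilon\psi(A\lambda_k^a)=2\lambda_k$, hence $v_{k+1}\le\max\{v_k,A\lambda_k^a\}-\lambda_k$. By (2.2),
$$v_{k+1}-A\lambda_{k+1}^a\le(v_k-A\lambda_k^a)_+-\lambda_k/2$$
for large $k$. Since $\sum_k\lambda_k=\infty$, the left side becomes negative and stays so. □

2.2. **Subgradient projections.** Fix a selection $g_i(x)\in\partial c_i(x)$. The *subgradient projection* relative to $c_i$ is $U_ix:=x+\Delta_i(x)$, where
$$\Delta_i(x):=-\frac{c_i(x)}{\|g_i(x)\|^2}\,g_i(x)\quad\text{if }c_i(x)>0,$$
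and $\Delta_i(x):=0$ otherwise. The subgradient inequality gives
$$\langle\Delta_i(x),z-x\rangle\ge\|\Delta_i(x)\|^2\quad\text{for all }z\in C_i.\tag{2.3}$$

**Definition 2.2** (cf. [6])**.** The operator $U_i$ is *linearly regular near $x^*$* if there is $\gamma>0$ such that $\|\Delta_i(x)\|\ge\gamma\, d(x,C_i)$ on a neighborhood of $x^*$.

This holds if $c_i=d(\cdot,C_i)$, because then $U_i=P_{C_i}$. It also holds if $c_i(z_i)<0$ for some $z_i$. Indeed, convexity then gives $d(x,C_i)\le c_i(x)_+\|x-z_i\|/|c_i(z_i)|$, and $g_i$ is locally bounded.

## 3. Simultaneous subgradient projection methods with and without extrapolation

Let $\alpha\in(0,2)$, and let the weights $\omega_i^k\ge0$ satisfy $\sum_i\omega_i^k=1$. Consider the iteration
$$\hat x^k=x^k+\alpha\sigma_k\Delta^k,\qquad x^{k+1}=\hat x^k-\lambda_kF\hat x^k,\tag{3.1}$$
with the notation
$$\Delta^k:=\sum_{i\in I}\omega_i^k\Delta_i(x^k),\qquad\rho_k^2:=\sum_{i\in I}\omega_i^k\|\Delta_i(x^k)\|^2 .$$

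The SSP method takes $\sigma_k=1$. The ESSP method takes $\sigma_k=\rho_k^2/\|\Delta^k\|^2\ge1$, with $\sigma_k=1$ if $x^k\in C$. For the latter we require, as in [5], that for a constant $\delta>0$ and all $k$,
$$\omega_j^k\ge\delta\quad\text{for some }j\text{ maximizing }\|\Delta_j(x^k)\|.\tag{3.2}$$
A sequence $\{x^k\}$ generated by either method is called a *run*.

The ESSP method is iteration (3.2) of [5]. We read the operator $T_w$ there in the standard way, as $x+\sigma_w(x)(Ux-x)$; its displayed definition and formula (3.5) of [5] contain misprints. The following is [5, Theorem 4.3], applied after discarding finitely many iterations.

**Proposition 3.1.** *Every ESSP run converges to $x^*$.*

Put $E_k:=\|\hat x^k-x^*\|^2$ and $\Pi_k:=\langle\Delta^k,x^*-x^k\rangle$. By (2.3), $\Pi_k\ge\rho_k^2$.

**Proposition 3.2.** *For a bounded run of either method, $E_k\le\|x^k-x^*\|^2$ and*
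$$E_{k+1}+\alpha(2-\alpha)\Pi_{k+1}\le(1-2\eta\lambda_k)E_k+2\lambda_k\langle Fx^*,x^*-x^{k+1}\rangle+O(\lambda_k^2).\tag{3.3}$$

*Proof.* We have $\sigma_k\ge1$ and $\sigma_k\|\Delta^k\|^2\le\rho_k^2\le\Pi_k$. Expanding the square therefore gives
$$E_k\le\|x^k-x^*\|^2-\alpha(2-\alpha)\Pi_k.$$
By strong monotonicity,
$$\|x^{k+1}-x^*\|^2\le(1-2\eta\lambda_k)E_k+2\lambda_k\langle Fx^*,x^*-\hat x^k\rangle+\lambda_k^2\|F\hat x^k\|^2.$$
Combine these inequalities and use $\hat x^k=x^{k+1}+O(\lambda_k)$. □

In particular, $\lambda_k\|F\hat x^k\|\le\|x^k-x^*\|+\|x^{k+1}-x^*\|$. Hence, if $Fx^*\ne0$, no run has error $o(\lambda_k)$.

## 4. Convergence rates in the linearly regular case

We start with the upper bound.

**Theorem 4.1.** *Let each $U_i$ be linearly regular near $x^*$, let (2.1) hold and let $a\in(0,1]$. If some SSP run has error $O(\lambda_k^a)$, then every ESSP run with the same step sizes satisfies $\|x^k-x^*\|=O(\lambda_k^{a/2})$.*

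*Proof.* Let $\{z^j\}$ be the SSP run. Up to (4.1), all notation refers to this run. For large $k$ put $N:=\lceil1/\lambda_k\rceil$, $J:=\{k+1,\dots,k+N\}$ and $\Lambda:=\sum_{j\in J}\lambda_j$. By (2.1), $1/(1+\eta)\le\Lambda\le2$. Summing (3.3) and applying the Cauchy–Schwarz inequality, we obtain
$$\sum_{j\in J}\Pi_j=O(\lambda_k^a),\qquad\sum_{j\in J}\rho_j=O(\lambda_k^{(a-1)/2}).$$
Summing the equalities $\lambda_jF\hat z^j=z^j-z^{j+1}+\alpha\Delta^j$ and using the Lipschitz continuity of $F$, we obtain
$$\Lambda Fx^*=\alpha\sum_{j\in J}\Delta^j+O(\lambda_k^a).$$

For any $x$, inequality (2.3) gives $\langle\Delta_i(z^j),z^j-P_{C_i}x\rangle\le0$. Therefore,
$$\langle\Delta^j,x^*-x\rangle\le\Pi_j+\rho_j\max_id(x,C_i).$$
Consequently, uniformly for $x$ in a bounded subset,
$$\langle Fx^*,x^*-x\rangle\le O(\lambda_k^a)+O(\lambda_k^{(a-1)/2})\max_id(x,C_i).\tag{4.1}$$

Now consider an ESSP run. By Proposition 3.1, linear regularity and (3.2),
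$$\max_id(x^{k+1},C_i)=O(\rho_{k+1})=O(\Pi_{k+1}^{1/2}).$$
Insert (4.1) into (3.3). By Young's inequality, the resulting term $O(\lambda_k^{(1+a)/2})\Pi_{k+1}^{1/2}$ is at most $\alpha(2-\alpha)\Pi_{k+1}+O(\lambda_k^{1+a})$. Thus
$$E_{k+1}\le(1-2\eta\lambda_k)E_k+A\lambda_k^{1+a}$$
for a constant $A$ and large $k$. By (2.2) and induction, $E_k\le A'\lambda_k^a$ for a sufficiently large $A'\ge A/\eta$. Finally, $\|x^{k+1}-x^*\|\le E_k^{1/2}+O(\lambda_k)$. □

The next theorem shows that the exponent $a/2$ cannot be increased. In the example, the short steps keep the iterates inside the third subset. The long steps lock into an oscillation which leaves this subset at every second iteration, and projecting back pushes the iterates sideways.

**Theorem 4.2.** *Let $a\in(0,1]$ and $Fx=x-(0,1,0)$. There are closed convex subsets $C_1,C_2,C_3\subset\mathbb R^3$ such that the following holds for $c_i=d(\cdot,C_i)$, equal weights, $\alpha=1$ and any step sizes satisfying (2.1).*

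(i) *Every SSP run satisfies $\|x^k-x^*\|=O(\lambda_k^a)$.*

(ii) *For a nonempty open set of starting points, the ESSP run satisfies $\liminf_k\|x^k-x^*\|/\xi_k>0$, where*
$$\xi_k:=\begin{cases}\lambda_k^{a/2}&\text{if }a<1,\\ \lambda_k^{1/2}/\log^2(e/\lambda_k)&\text{if }a=1.\end{cases}$$

*If $a=1$, then $C$ has an interior point.*

*Proof.* Write $x=(u,v,s)$ and define $p\ge1$ by $2p-1=1/a$. If $p=1$, let $h(v):=v$. If $p>1$, let $h(v):=v_+^p$ for $v\le1$ and $h(v):=1+p(v-1)$ for $v\ge1$.

Let $\mu$ be the probability measure on $(0,1]$ for which $\mu((0,\zeta])$ equals $\zeta^{2p-2}$ if $p>1$, and $1/\log(e/\zeta)$ if $p=1$. Put
$$G(v,s):=\int(v-\zeta s-\zeta^2)_+\,d\mu(\zeta).$$
This function is convex and continuously differentiable, with $0\le-\partial_sG\le\partial_vG\le1$. For $v>0$ and $s\ge0$ only $\zeta\le\sqrt v$ contributes, so
$$G(v,s)\le h(v),\qquad\partial_vG(v,s)\le h'(v).\tag{4.2}$$
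If moreover $s\le\sqrt v\le1$, then the integrand is positive for $\zeta\le\sqrt v/2$, so
$$-\partial_sG(v,s)\ge\tfrac14\sqrt v\;\mu\big([\tfrac14\sqrt v,\tfrac12\sqrt v]\big).\tag{4.3}$$

For $\theta>0$ define $C_i:=\{x:\gamma_i(x)\le0\}$, where
$$\gamma_1:=u+4\theta h(v),\qquad\gamma_2:=-u,\qquad\gamma_3:=u+\theta h(v)+\theta^2G(v,s).$$
Then $0\in C\subset\{v\le0\}$, hence $x^*=0$. If $a=1$, then $(\theta/2,-1,0)\in\operatorname{int}C$. In Steps 1 and 2 the constants in $O(\cdot)$ depend only on $a$, and $\theta$ is fixed sufficiently small in terms of them.

*Step 1. One iteration.* Everywhere $\nabla\gamma_i=(\pm1,O(\theta),O(\theta^2))$. Also, a move of length $\gamma_i(x)_+$ along the $u$-axis takes $x$ into $C_i$. Hence
$$\Delta_i(x)=-\tau_i\nabla\gamma_i(P_{C_i}x),\qquad\tau_i=(1+O(\theta^2))\gamma_i(x)_+.$$

Let $v>0$, $s\ge0$, $W:=\theta h(v)$ and $t:=u/W\in[-3.2,4]$. By (4.2), the vectors $\Delta_1/W$, $\Delta_2/W$, $\Delta_3/W$ are, up to $O(\theta)$,
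$$(-t-4,0,0),\qquad((-t)_+,0,0),\qquad(-(t+1)_+,0,0).$$
Moreover, $\Delta_3=0$ if $t\le-1.5$. In each of the following cases we obtain $\sigma=O(1)$ and $\hat u/W=\Gamma(t)+O(\theta)$.

| Method | Interval of $t$ | $\Gamma(t)$ | Image of the interval |
|---|---|---|---|
| SSP | $J_0=[-2.5,-1.5]$ | $(t-4)/3$ | $[-13/6,-11/6]\subset\operatorname{int}J_0$ |
| ESSP | $J_+=[1,4]$ | $-(5t+17)/(2t+5)$ | $[-22/7,-37/13]\subset\operatorname{int}J_-$ |
| ESSP | $J_-=[-3.2,-2.8]$ | $-(2t+8)/(t+2)$ | $[4/3,3]\subset\operatorname{int}J_+$ |

Since $h(v)\le pv$, each projection changes $v$ by $O(\theta^2v)$. No projection decreases $s$. The product $hh'$ is comparable to the function $\psi$ of Lemma 2.1. The $v$-components of all $\Delta_i$ are nonpositive and, by (4.2), of size $O(\theta^2)\psi(v)$. That of $\Delta_1$ has exactly this order. Thus, in all three cases,
$$\varepsilon\theta^2\psi(v)\le v-\hat v\le A\theta^2\psi(v),\qquad\hat s\ge s,\tag{4.4}$$
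where $\varepsilon,A>0$ depend only on $a$.

*Step 2. Invariance.* Put $\nu_k:=(\lambda_k/\theta)^a$ and choose $k_0$ with $\nu_{k_0}\le1/2$. Start with $v_0\ge3^{k_0}/\theta$ and $s_0\ge0$, and with $t_0\in J_0$ for SSP or $t_0\in J_+$ for ESSP. We argue by induction, assuming that the table has applied up to index $k$.

If $k<k_0$, then $v_{k+1}\ge v_k/3$, so $v_k,v_{k+1}\ge1/\theta$. In this range $h(v)=pv(1+O(\theta))$. Hence $W_{k+1}=(1-\lambda_k)W_k(1+O(\theta))$.

If $k\ge k_0$ and $v_k\ge\nu_k$, then (4.4) and the monotonicity of $v-A\theta^2\psi(v)$ yield
$$v_{k+1}\ge(1-\lambda_k)(\nu_k-A\theta\lambda_k)+\lambda_k\ge\nu_k\ge\nu_{k+1}.$$
Here $\lambda_k\le\theta\min\{1,v_k\}$, so $v_{k+1}=v_k(1+O(\theta))$. Since $vh'(v)\le ph(v)$, we again have $W_{k+1}=(1-\lambda_k)W_k(1+O(\theta))$.

In both cases $t_{k+1}=\Gamma(t_k)+O(\theta)$. Therefore $t_k$ stays in $J_0$ for SSP and alternates between $J_+$ and $J_-$ for ESSP. Furthermore, $v_k\ge\nu_k$ for all $k\ge k_0$.

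*Step 3. Proof of* (i). Take the SSP run of Step 2 with $s_0=0$. Then $s_k=0$ and $u_k=O(v_k)$, while $v_k=O(\lambda_k^a)$ by (4.4) and Lemma 2.1. An average of metric projections is nonexpansive. Hence any other SSP run differs from this one by $O\big(\prod_{j<k}(1-\lambda_j)\big)$, which is $O(\lambda_k)$ by (2.2).

*Step 4. Proof of* (ii). Take an ESSP run of Step 2, and let $k$ be large and even. Write $P_{C_3}x^k=(\bar u,\bar v,\bar s)$. By Step 2 and Proposition 3.1, $v_k,\bar v\in[\lambda_k^a,1]$. We also have $\tau_3\ge W_k$ and $\hat s_k-s_k\ge(\bar s-s_k)/3$.

Suppose that $s_k<\xi_k/2$. If $\bar s>\sqrt{\bar v}$, then $\bar s-s_k\ge\xi_k/2$. Otherwise (4.3) gives
$$\bar s-s_k\ge\tfrac14\theta^3v_k^p\sqrt{\bar v}\;\mu\big([\tfrac14\sqrt{\bar v},\tfrac12\sqrt{\bar v}]\big).$$
The last measure is a constant multiple of $\bar v^{p-1}$ if $p>1$, and at least a constant multiple of $\log^{-2}(e/\lambda_k)$ if $p=1$. As $a(2p-1)=1$, in every case $\hat s_k-s_k\ge\varepsilon_1\lambda_k\xi_k$ with a constant $\varepsilon_1>0$.

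Since $s_{k+2}\ge(1-\lambda_k)^2\hat s_k$, there is $\varepsilon_2>0$ such that, whether or not $s_k<\xi_k/2$,
$$s_{k+2}\ge\min\{(1-2\lambda_k)s_k+2\lambda_k\varepsilon_2\xi_k,\ \varepsilon_2\xi_k\}$$
for all even $k\ge k_1$, say. The sequence $\xi_k$ is nonincreasing. By induction, $s_k\ge\varepsilon_2\xi_k(1-\pi_k)$ for these $k$, where $\pi_k$ is the product of $1-2\lambda_j$ over even $j\in[k_1,k)$. Since $\pi_k\to0$ and $s_{k+1}\ge s_k/2$, assertion (ii) follows. □

## 5. Arbitrarily slow convergence in the general case

We first show that two convex functions can be arbitrarily flat although, at every point, one of their subgradient projections makes a step proportional to the distance from the feasible set.

**Lemma 5.1.** *Let $\theta\in(0,1)$ and $q\ge1$, and let $Y:(0,1)\to(0,1)$ satisfy $\lim_{\lambda\to0}Y(\lambda)=0$. There are nondecreasing convex functions $h_2,h_3:\mathbb R\to[0,\infty)$, vanishing exactly on $(-\infty,0]$, such that $h_i(Y(\lambda))\le\lambda^{2q}$ for all $\lambda$. Moreover, the quotients $r_i:=h_i/h_i'$, with right derivatives, satisfy*
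$$\max\{r_2(y),r_3(y)\}\ge\theta y\quad(y>0),\qquad r_i(y)\le3\theta y\quad(0<y\le1).$$

*Proof.* Put $\zeta_j:=(1-\theta)^j$. Choose positive $s_j$, $j\ge1$, such that $s_{j+1}<\theta s_j$ and such that $s_j\le\lambda^{2q}$ whenever $Y(\lambda)>\zeta_j$. Define
$$h_i(y):=\max\{s_j(y-\zeta_j)_+:\ j\ge1,\ j\equiv i\ (\mathrm{mod}\ 2)\}.$$
For $y>0$ we have $r_i(y)=y-\zeta_j$ for a maximizing index $j$.

Let $y\in(\zeta_l,\zeta_{l-1}]$, $l\ge1$. Only the terms with $j\ge l$ are positive, so $h_i(y)\le s_l$. This gives the first inequality. For $j\ge l+1$ we have $y-\zeta_j\ge\theta y$, so the $j$-th term exceeds all later ones. Thus the maximizing indices lie in $\{l,l+1,l+2\}$, and for one of the two functions the index is $l+1$. This gives both bounds on $r_i$ in $(0,1]$. For $y>1$ we have $r_i(y)\ge y-\zeta_1\ge\theta y$. □

In the next example the constraint $y\le0$ is visible to the method only very near a certain cone. Short steps remain in this cone, whereas long steps jump across it.

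**Theorem 5.2.** *Let $\alpha\in(0,2)$, $\delta\in(0,1/4]$ and $Fx=x-(0,1,1)$. Let $\Phi:(0,1)\to(0,1)$ be nondecreasing with $\lim_{\lambda\to0}\Phi(\lambda)=0$. There are convex functions $c_1,c_2,c_3:\mathbb R^3\to\mathbb R$ and selections of their subgradients such that the following holds for every starting point and any step sizes satisfying (2.1).*

(i) *Every SSP run with $\min_i\omega_i^k\ge\delta$ and $\omega_1^k\le1/2$ satisfies $\|x^k-x^*\|=O(\lambda_k)$.*

(ii) *Every ESSP run with weights as in (3.2) satisfies $\|x^k-x^*\|\ge\Phi(\lambda_k)$ for infinitely many $k$.*

(iii) *If in addition $\alpha\ge1$ and $\omega_1^k\ge1/2$, then the inequality in* (ii) *holds for all large $k$.*

Equal weights are admissible in (i) and (ii). The weights $(\frac12,\frac14,\frac14)$, which are equal weights with $c_1$ listed twice, are admissible in all three parts.

*Proof.* Put $t^*:=\alpha/(2-\alpha)$, $b':=\min\{1,t^*\}$ and $\chi:=|\alpha-1|$. Fix
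$$b\in(\alpha/2,b'),\qquad L:=\max\{3/(1-\chi),\,15/\delta^2\}.$$
Constants in $O(\theta)$ and $O(\theta^2)$ depend only on $\alpha,\delta,b$, and $\theta>0$ is fixed sufficiently small in terms of them. Apply Lemma 5.1 with $q:=\theta^{-2}$ and $Y:=\sqrt\Phi$.

Write $x=(z,y)$ with $z=(u,v)$. Put $W:=\theta v$, $D(z):=|u|-bW$ and $K:=\{z:D(z)\le0\}$. Define
$$c_1(x):=|u|+\theta v,\qquad c_i(x):=\max\{h_i(y),\,d(z,K)^q\},\quad i=2,3.$$
Then $C=\{(0,0,y):y\le0\}$ and $x^*=0$.

Select $g_1:=(\operatorname{sgn}u,\theta,0)$, where $\operatorname{sgn}0:=1$. Call $i\in\{2,3\}$ *exposed* at $x$ if $h_i(y)>d(z,K)^q$. In this case select $g_i:=(0,0,h_i'(y))$, so that $\Delta_i=(0,0,-r_i(y))$. Otherwise select the gradient of $d(z,K)^q$, so that $\Delta_i=\theta^2(P_Kz-z,0)$. Let $f_k$ be the sum of $\omega_i^kr_i(y_k)$ over the exposed indices.

*Step 1. General bounds.* The $u$-components of $\Delta_1$ and $P_Kz-z$ never have opposite signs, because $K$ is stable under decreasing $|u|$. Hence the cosine of the angle between these vectors, when they are nonzero, is at least $-\theta$. All other inner products between the $\Delta_i$ are nonnegative. For ESSP, (3.2) now gives
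$$\|\Delta^k\|^2\ge\tfrac12\delta^2\max_i\|\Delta_i(x^k)\|^2.$$
Thus $\sigma_k\le2/\delta^2$ for both methods.

By Lemma 5.1, $0<y_k\le1$ implies $\hat y_k\ge y_k/2$. If $y_k\le0$, then $y_{k+1}\ge y_k+\lambda_k$. Consequently, if $y_k\le1$ for large $k$, then for large $k$
$$y_k>0,\qquad y_k/2\le y_{k+1}\le y_k-\alpha f_k+\lambda_k,\qquad f_k=0\ \Rightarrow\ y_{k+1}\ge y_k.\tag{5.1}$$

*Step 2. Proof of* (i). Regard $\Delta_1$ as a planar vector. Let $\beta\in[0,b]$ and $\tau:=\beta(|u|+W)_+/(1+\theta^2)$. Then
$$D(z+\beta\Delta_1)=\big||u|-\tau\big|-bW+b\theta^2\tau.$$
If $\tau\le|u|$, this is at most $D(z)$. Otherwise it is at most $b(|u|+W)-|u|-bW\le0$.

For SSP we have
$$\hat z=(1-\gamma)(z+\beta\Delta_1)+\gamma P_Kz,$$
where $0\le\gamma\le2\theta^2$ and $\beta=\alpha\omega_1/(1-\gamma)\le b$. By convexity, $D(\hat z)\le D(z)_+$. Hence $D(z^{k+1})\le D(z^k)_+-b\theta\lambda_k$, and so $z^k\in K$ for large $k$.

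For these $k$, both indices are exposed whenever $y_k>0$. Therefore
$$0\le v_{k+1}\le(1-\alpha\delta\theta^2/2)v_k+\lambda_k,\qquad(y_{k+1})_+\le(1-\alpha\delta\theta)(y_k)_++\lambda_k.$$
Now (i) follows from Lemma 2.1, (5.1) and $|u_k|\le b\theta v_k$.

*Step 3. One ESSP iteration.* From now on consider an ESSP run. By Proposition 3.1, (5.1) holds. Also, $f_k>0$ infinitely often, since otherwise $y_k\to1$.

Let $Q:=\{z:v>0,\ |u|\le LW\}$ and $\beta_k:=\alpha\sigma_k\omega_1^k\le4/\delta^2$. Suppose that $z^k\in Q$ and put $t_k:=|u_k|/W_k$. Then $\|\Delta_1\|\ge W_k/2$, while the steps of unexposed indices $i\in\{2,3\}$ have norm at most $\theta^2LW_k$. Hence $\hat v_k=v_k(1+O(\theta^2))$ and
$$t_{k+1}=\frac{|\beta_k+(\beta_k-1)t_k|+O(\theta^2)}{1+\lambda_k/((1-\lambda_k)\hat v_k)}.\tag{5.2}$$
We claim that
$$f_k=O(\theta)W_k\ \Longrightarrow\ \beta_k=\alpha+O(\theta),\tag{5.3}$$
$$\omega_1^k\ge1/2\ \Longrightarrow\ \beta_k\ge\alpha-O(\theta^2).\tag{5.4}$$

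In (5.3), the index $j$ of (3.2) cannot be exposed, as this would give $f_k\ge\delta W_k/2$. The unexposed steps are shorter than $\Delta_1$, so $j=1$. Thus $\omega_1^k\ge\delta$ and
$$\rho_k^2=(\omega_1^k+O(\theta))\|\Delta_1\|^2,\qquad\|\Delta^k\|=(\omega_1^k+O(\theta))\|\Delta_1\|,$$
which proves (5.3).

In (5.4), we have $\omega_2^k+\omega_3^k\le\omega_1^k$, and the Cauchy–Schwarz inequality gives $f_k^2\le\omega_1^k\sum_{i=2,3}\omega_i^k\|\Delta_i\|^2$. Thus $\|\Delta^k\|^2\le(1+O(\theta^2))\omega_1^k\rho_k^2$, which proves (5.4).

*Step 4. Indices at which $y_k$ is small.* Call $k$ *low* if $y_k\le Y(\lambda_k)$. If $k$ is low and $f_k>0$, then $d(z^k,K)\le\lambda_k^2$ by Lemma 5.1, and hence
$$D(z^k)\le2\lambda_k^2.\tag{5.5}$$

We claim that, for large low $k$,
$$f_k>0\ \text{ or }\ z^k\in Q\quad\Longrightarrow\quad z^{k+1}\in Q.\tag{5.6}$$
There are three cases.

- If $f_k=0$ and $z^k\in Q$, then (5.2) and (5.3) give $t_{k+1}\le\alpha+\chi L+O(\theta)\le L$.
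- If $f_k>0$ and $W_k\ge2\lambda_k^2$, then $t_k\le2$ by (5.5), so $t_{k+1}\le12/\delta^2+O(\theta^2)\le L$.
- If $f_k>0$ and $W_k<2\lambda_k^2$, then $\|z^k\|=o(\lambda_k)$ by (5.5). The planar part of each $\Delta_i$ has norm at most $\|z^k\|$, and $\sigma_k$ is bounded. So $z^{k+1}=(0,\lambda_k)+o(\lambda_k)\in Q$.

Put $M:=\lceil\theta^{-2}\rceil$. Call a large low index $k$ *settled* if $z^{k-M},\dots,z^k\in Q$. For large $j$ with $z^j\in Q$ we have $v_{j+1}\ge(1-O(\theta^2))v_j+\lambda_j$. For settled $k$ this gives $v_k\ge M(1-O(\theta^2))^M\lambda_k$. Together with (5.2), we obtain
$$\lambda_k=O(\theta)W_k,\qquad t_{k+1}=|\beta_k+(\beta_k-1)t_k|+O(\theta^2).\tag{5.7}$$
Comparing $D(z^k)=(t_k-b)W_k$ with (5.5), we conclude that, for settled $k$,
$$t_k\ge(b+b')/2\ \Longrightarrow\ f_k=0.\tag{5.8}$$

*Step 5. Proof of* (ii). Suppose that all large indices are low. Since $f_k>0$ infinitely often, (5.6) shows that all large indices are settled. Choose $N\ge1$ with $\chi^NL\le(b'-b)/4$; this choice does not depend on $\theta$.

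There are arbitrarily late blocks of $N$ consecutive indices on which $\alpha f_k\le2N\lambda_k$. Otherwise (5.1) and (2.2) would give
$$y_{k+N}\le y_k+N\lambda_k-2N\lambda_{k+N}\le y_k-\lambda_k/2$$
for all large $k$, contradicting $y_k>0$.

Let such a block start at a large $k_0$. The map $t\mapsto|\alpha+(\alpha-1)t|$ is a $\chi$-contraction with fixed point $t^*\in[b',L]$. By (5.3) and (5.7), as long as $\alpha f_j\le2N\lambda_j$ for $k_0\le j<k$, we have
$$|t_k-t^*|\le\chi^{k-k_0}L+O(\theta).$$
For $k\ge k_0+N$ this is at most $(b'-b)/2$, and then $f_k=0$ by (5.8). By induction, $f_k=0$ for all $k\ge k_0+N$, a contradiction. Hence $y_k>Y(\lambda_k)\ge\Phi(\lambda_k)$ infinitely often.

*Step 6. Proof of* (iii). Now $b'=1$. If $k$ is settled, then (5.4) and (5.7) give $t_{k+1}\ge1-O(\theta^2)$. If $k+1$ is low, it is also settled, and $f_{k+1}=0$ by (5.8). Together with (5.6), this shows that any sufficiently late interval of low indices contains at most $M+2$ indices with $f_k>0$.

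Let $k$ be large and low, and let $j<k$ be the last index which is not low. By Step 5, $j\to\infty$ as $k\to\infty$. Now (5.1) yields
$$y_k\ge2^{-M-3}Y(\lambda_j)\ge2^{-M-3}\sqrt{\Phi(\lambda_k)}\ge\Phi(\lambda_k)$$
for large $k$. If $k$ is not low, then $y_k>Y(\lambda_k)\ge\Phi(\lambda_k)$. □
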